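# Scaling of Integer Matrices and the Cardinality of Multileaf Collimator Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the decomposition cardinality $DC(A)$ of an integer matrix can drop when the matrix is multiplied by an integer $p$, that is, when the coefficients of a decomposition may be multiples of $1/p$. For binary matrices it is known not to drop at all. We show that $DC(A)\le(2-1/p)\,DC(pA)$. For decompositions into shape matrices this factor is best possible for every $p$, already for matrices with entries $0,1,2$. If real coefficients allow $k\ge4$ shape matrices, then integer coefficients need at most $2k-2$, and sometimes $2k-3$. The unconstrained problem behaves differently: scaling has no effect on matrices with entries $0,1,2$, and $\lceil 5k/3\rceil$ matrices always suffice. In both problems, all sufficiently large multiples of a matrix have cardinality within a factor $3/2$ of the real optimum, and $3/2$ is best possible.

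**Keywords:** Decomposition of integer matrices, consecutive ones property, multileaf collimator sequencing, integer rounding.

# 1 Introduction

**Definition 1.1.** A binary $M\times N$ matrix is a **C1 matrix** if the ones of each row $m$ fill an interval $[\ell_m,r_m)$, where $1\le \ell_m\le r_m\le N+1$. It is a **shape matrix** if the intervals can be chosen such that $\ell_{m-1}\le r_m$ and $\ell_m\le r_{m-1}$ for $m=2,\dots,M$.

A **decomposition** of a non-negative integer matrix $A$ is a representation

$$A=\sum_{i=1}^k\alpha_iY^i \tag{1}$$

with positive integers $\alpha_i$ and non-zero feasible matrices $Y^i$. In the **unconstrained** problem all C1 matrices are feasible, and in the **constrained** problem only the shape matrices are. The least value of $\sum_i\alpha_i$ is the **decomposition time** $DT(A)$, and the least value of $k$ is the **decomposition cardinality** $DC(A)$. We write $DC_u$ and $DC_c$ to distinguish the two problems. Statements about $DC$ apply to both.

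We call (1) a **fractional decomposition** if the $\alpha_i$ are positive reals, and we denote the least $k$ in this case by $DC^*(A)$. An optimal fractional decomposition uses linearly independent matrices, so its coefficients are rational. Hence

$$DC^*(A)=\min_{p\ge1}DC(pA).$$

**Example 1.2.** The three matrices in

$$\begin{pmatrix}2\\3\\4\end{pmatrix}=\frac12\begin{pmatrix}1\\1\\0\end{pmatrix}+\frac32\begin{pmatrix}1\\0\\1\end{pmatrix}+\frac52\begin{pmatrix}0\\1\\1\end{pmatrix}$$

are linearly independent. Thus integer coefficients can only be obtained by bringing in other matrices.

**Application 1.3 (Resolution of irradiation times).** In radiotherapy, $A$ is an intensity matrix, $Y^i$ is a setting of a multileaf collimator, and $\alpha_i$ is the time for which this setting is irradiated. Shape matrices are the settings without interleaf collision. If times can be chosen in steps of $1/p$ instead of $1$, the same intensities are delivered with $DC(pA)$ settings instead of $DC(A)$.

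Baatar *et al.* (2005) compute $DT(A)$ in polynomial time for both problems and show that computing $DC(A)$ is strongly NP-hard. They also prove that

$$DT(pA)=p\,DT(A) \tag{2}$$

for all $A$ (Proposition 3.9), and that $DC(pA)=DC(A)$ for binary $A$ (proof of Proposition 4.3). This raises a question which, as far as we know, has not been studied: how much smaller than $DC(A)$ can $DC(pA)$ be?

Section 2 gives upper bounds by adapting rounding arguments from the theory of Hilbert bases. Our main result, in Section 3, is that

$$\sup_{A\ne0}\frac{DC_c(A)}{DC_c(pA)}=2-\frac1p,$$

even if $A$ is restricted to entries $0,1,2$. There we also determine, to within one, the largest value of $DC_c(A)$ for given $DC_c^*(A)$. Section 4 shows that a factor close to $2$ cannot occur without the collision constraint. In Section 5 we prove that, for both problems,

$$\sup_{A\neq0}\ \limsup_{q\to\infty}\frac{DC(qA)}{DC^*(A)}=\frac32 .$$

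# 2 Rounding Fractional Decompositions

**Lemma 2.1.** *If an integer matrix $B$ equals $\sum_if_iY^i$ with feasible $Y^i$ and rational $f_i\ge0$, then $DC(B)\le DT(B)\le\sum_if_i$.*

*Proof.* The first inequality holds because integer coefficients are at least one. If $p$ is a common denominator of the $f_i$, then (2) gives $p\,DT(B)=DT(pB)\le\sum_ipf_i$. □

**Algorithm 2.2 (Rounding).**

**Input:** A fractional decomposition (1) with rational coefficients
**Output:** A decomposition of $A$

1. Set $f_i:=\alpha_i-\lfloor\alpha_i\rfloor$ and $B:=\sum_if_iY^i=A-\sum_i\lfloor\alpha_i\rfloor Y^i$.
2. Find a decomposition of $B$ with minimal decomposition time.
3. Output it together with the non-zero terms $\lfloor\alpha_i\rfloor Y^i$.

By Lemma 2.1, the algorithm shows that

$$DC(A)\le|\{i:\alpha_i\ge1\}|+\sum_{i=1}^kf_i. \tag{3}$$

**Theorem 2.3.** *Let $k=DC(pA)$. Then*

*(a) $DC(A)\le\lfloor(2-1/p)k\rfloor$;*

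*(b) $DC(A)\le2k-2$ if $k\ge2$;*

*(c) $DC(qA)\le\lfloor3k/2\rfloor$ for every integer $q\ge p^2$.*

*Proof.* Write $A$ in the form (1) with distinct $Y^i$ and with all $p\alpha_i$ integer. Then $f_i\le1-1/p$, and (a) follows from (3).

For (b) it suffices to exclude $\sum_if_i\ge k-1$. In that case the integer matrix $\sum_i(1-f_i)Y^i$ has positive coefficients with sum at most one. So an entry covered by one $Y^i$ is covered by all of them, which contradicts $Y^1\ne Y^2$.

For (c), apply (3) to $qA$ if the fractional parts of the $q\alpha_i$ have sum at most $k/2$. Otherwise the numbers $g_i=\lceil q\alpha_i\rceil-q\alpha_i$ have sum at most $k/2$. The matrix $C=\sum_ig_iY^i$ is integer, and

$$qA=\sum_i\bigl(\lceil q\alpha_i\rceil-pg_i\bigr)Y^i+(p-1)C.$$

The coefficients in the sum are integers, and they are non-negative because $q\alpha_i\ge p$. Now apply Lemma 2.1 to $C$. □

These arguments are borrowed from work on the integer Carathéodory rank of a $d$-dimensional cone. Rounding down is due to Cook *et al.* (1986), the bound $2d-2$ to Sebő (1990), and the identity used in (c) to Aliev *et al.* (2024). Equation (2) allows us to replace the dimension by $k$. The remaining sections examine whether the resulting bounds are attained.

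# 3 The Factor $2-1/p$ is Sharp for Shape Matrices

For path decompositions of network flows, Vatinlen *et al.* (2008) observed that fractional coefficients can reduce the cardinality. The closest quantitative result that we know concerns additive bases. Bukh *et al.* (2025) show that a set of integers with a rational basis of size $k$ has an integer basis of size at most $2k$, and that $2k-O(\sqrt k)$ elements may be needed. For shape matrices we obtain the factor $2$ with an error of one.

All matrices constructed in this section have exactly one non-zero entry per row.

**Definition 3.1.** A **word** is a finite sequence of **cells** $(n;v)$. It stands for the matrix with one row for each cell, where this row has the value $v>0$ in column $n$ and zeros elsewhere. A **walk** is a subsequence in which the columns of consecutive cells differ by at most one.

**Lemma 3.2.** *A set of cells is the support of a shape matrix if and only if it is a walk.*

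*Proof.* Definition 1.1 requires that the closed intervals $[\ell_m,r_m]$ of adjacent rows intersect. This interval is $[n,n+1]$ for a chosen cell in column $n$, and a single point in every other row. Hence the point is constant between two consecutive chosen cells. If these lie in columns $n$ and $n'$, the conditions between them can be met exactly when $[n,n+1]$ and $[n',n'+1]$ intersect. □

A walk **crosses** a word if its first cell in the word lies in the first column and its last cell in the word lies in the last column. The product $W*W'$ is $W$ followed by $W'$, with the columns of $W'$ shifted so that they start immediately after those of $W$. Crossing walks of the factors combine to a crossing walk of a product. Conversely, a walk with cells before and after some factor crosses that factor.

**Theorem 3.3.** *For all $p\ge2$ and $s\ge1$ there is a matrix $A$ with entries in $\{0,1,2\}$ such that*

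$$DC_c(pA)\le p(s+2)\qquad\text{and}\qquad DC_c(A)\ge(2p-1)s+2.$$

*Hence the factor $2-1/p$ in Theorem 2.3 is best possible for the constrained problem.*

*Proof.* For $j=1,\dots,p$ let

$$\begin{aligned}
P_j&=(1;2)\,(2;2)\cdots(3j;2),\\
Q_j&=(3j;2)\,(3j-1;1)\,\underbrace{(3j;2)\cdots(3j;2)}_{p\text{ cells}}\,(3j+1;1),\\
R_j&=(3j;2)\,(3j+1;2)\cdots(3p+1;2).
\end{aligned}$$

Writing these one after the other, without shifts, we form

$$W=P_1\cdots P_p\ (1;1)\ Q_1\cdots Q_p\ R_1\cdots R_p.$$

Let $A=W*(1;2)*W*\dots*(1;2)*W$ with $s$ copies of $W$. We call the factors $(1;2)$ separators.

The following $3p$ crossing walks, three for each $j=1,\dots,p$, give a fractional decomposition of $W$.

- With coefficient $2-1/p$, take $P_j$, all cells of value $2$ in $Q_j$, and $R_j$.
- With coefficient $1/p$, take $P_j$, the first cell of $Q_j$, and $R_j$.
- With coefficient $1/p$, take all cells of value $1$ and the $j$-th of the $p$ repeated cells in each of $Q_1,\dots,Q_p$.

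We continue each of the $2p$ walks with coefficient $1/p$ through all copies and separators. Together they give every separator its value $2$. The other $p$ walks are taken separately in each copy. Thus $DC_c(pA)\le 2p+sp$.

Now consider an integer decomposition of $A$ and one copy of $W$. Let $x_j$ be the cell $(3j-2;1)$ immediately before $Q_j$.

**Claim:** At least three walks meet $x_jQ_j$.

The cell $x_j$ lies on a single walk $X$, which has coefficient $1$. The first cell of $Q_j$ directly follows $x_j$ and is two columns away, so it is not on $X$. Suppose that only one further walk meets $x_jQ_j$. This walk must have coefficient $2$. Then the last cell of $Q_j$ lies on $X$, and so $X$ contains a cell of $Q_j$ in column $3j$. That cell receives the value $1$ or $3$ instead of $2$. This proves the claim.

Within $(1;1)Q_1\cdots Q_p$, all cells before $x_j$ lie to its left and all cells after it lie to its right. So a walk meeting $x_jQ_j$ and some $x_iQ_i$ with $i<j$ contains $x_j$, and there is only one such walk. Hence at least $3+2(p-1)=2p+1$ walks meet each copy of $W$. At most two of them meet an earlier copy, since they would have to contain the preceding separator. The number of walks is therefore at least $(2p+1)+(s-1)(2p-1)=(2p-1)s+2$. Letting $s\to\infty$ gives the last statement. □

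**Example 3.4.** Abbreviate $(n;v)$ to $n_v$. For $p=2$,

$$W=1_22_23_2\ \ 1_22_23_24_25_26_2\ \ 1_1\ \ 3_22_13_23_24_1\ \ 6_25_16_26_27_1\ \ 3_24_25_26_27_2\ \ 6_27_2 .$$

With $s=3$ we obtain an $83\times23$ matrix $A$ that needs at least $11$ shape matrices, whereas $10$ suffice for $2A$.

To come within one of the upper bound we use entries of very different sizes. The next lemma says that a decomposition of such a matrix cannot profit from numerical coincidences.

**Lemma 3.5.** *Let $x_e\in\{0,1\}^K$ and $z_e\in\{0,\pm1\}^d$ be finitely many vectors, where the $z_e$ span $\mathbb R^d$. Let $\mathcal L$ be the space of all $v\in\mathbb R^K$ for which there is an $\eta\in\mathbb R^d$ with*

$$v\cdot x_e=\eta\cdot z_e\qquad\text{for all }e. \tag{4}$$

*Then $\eta=\eta(v)$ is unique and linear in $v$. If some $\theta\in\eta(\mathcal L)$ is positive and each of its coordinates is at least $(K+1)!+1$ times the preceding one, then $\dim\mathcal L\ge d$.*

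*Proof.* Uniqueness and linearity hold because the $z_e$ span $\mathbb R^d$. A linear relation $\sum_e\lambda_ex_e=0$ with minimal support has at most $K+1$ terms. By Cramer's rule it can be scaled to have integer coefficients with $|\lambda_e|\le K!$. Then $z=\sum_e\lambda_ez_e$ is an integer vector with entries of absolute value at most $(K+1)!$, and $\theta\cdot z=0$. The growth of $\theta$ forces $z=0$.

Relations with minimal support span all relations. So every relation among the $x_e$ also holds among the $z_e$, and (4) is solvable for every $\eta$. Thus $\eta$ maps $\mathcal L$ onto $\mathbb R^d$. □

**Theorem 3.6.** *Let $p\ge2$, $s\ge1$ and $k=sp+2$. There is a matrix $A$ with*

$$DC_c^*(A)=DC_c(pA)=k\qquad\text{and}\qquad DC_c(A)=2k-s-2=\lfloor(2-1/p)k\rfloor-1 .$$

*Proof.* Let $h=sp+1$ and $\Lambda=(2h+1)!+1$. Put $\gamma_j=s\Lambda^j$ for $j=0,\dots,h$, and

$$\Gamma=\gamma_1+\dots+\gamma_h-\gamma_0.$$

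For $i=1,\dots,h$ we define a word $E_i$ with three parts. In each of them, $j$ ranges over $1,\dots,h$.

1. For $n=1,\dots,2h-1$, list the cells $(n;\gamma_j)$ with $j=i$ or $n\le2j-1$.
2. For $n=2h-1,\dots,1$, list the cells $(n;\gamma_j)$ with $j=i$ or $n=2j-1$.
3. For $n=1,\dots,2h-1$, list the cells $(n;\gamma_j)$ with $j=i$ or $n\ge2j-1$.

We call the $h$ cells $(2j-1;\gamma_j)$ of the second part the *stations* of $E_i$. A walk containing two stations contains a cell of the second part in an even column, and every such cell has value $\gamma_i$.

Let $E_0=(1;\gamma_1)\cdots(1;\gamma_h)$, let

$$E=(1;\Gamma)*E_0*E_1*\dots*E_h,$$

and let $A$ be the product of $4h$ copies of $E$.

For each $j\geq 1$, the cells of value $\gamma_j$ or $\Gamma$ form a walk, to which we give the coefficient $\gamma_j-1/p$. The set of all cells is also a walk, to which we give the coefficient $1/p$. Since $(h-1)/p=\gamma_0$, this is a fractional decomposition of $A$. Hence $DC_c(pA)\le h+1=k$, and (3) gives

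$$DC_c(A)\le h+h(1-1/p)+1/p=2h-s.$$

For the lower bounds we use Lemma 3.5 with $d=h+1$ and $\theta=(\gamma_0,\dots,\gamma_h)$. For a cell $e$, the vector $x_e$ indicates the walks containing $e$. The vector $z_e$ is the unit vector with index $j$ if $e$ has value $\gamma_j$, and it is $(-1,1,\dots,1)$ if $e$ has value $\Gamma$. Applied to an optimal fractional decomposition, the lemma gives $DC_c^*(A)\ge h+1$.

Now take an optimal integer decomposition. It has fewer than $2h$ walks, so some copy of $E$ contains neither the first nor the last cell of any walk. We restrict the decomposition to this copy. It then consists of $K$ crossing walks with positive integer coefficients $w_1,\dots,w_K$, and we have to show that $K\ge2h-s$.

By Lemma 3.5, $\dim\mathcal L\ge h+1$. Hence the polyhedron

$$\{v\in\mathcal L:\ \eta_0(v)=s,\ v\ge0\},$$

which contains $w$, is described by non-negativity and at most $K-h$ equations. Let $v$ be a basic feasible solution, let $S$ be its support, and put $\eta=\eta(v)$. Then $|S|\le K-h$.

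Every walk contains the cell of value $\Gamma$, so

$$\sum_{l=1}^Kv_l=\eta_1+\dots+\eta_h-s.$$

With the coefficients $v$, the stations of $E_i$ receive the larger total $\eta_1+\dots+\eta_h$. Thus some walk in $S$ contains two of them, and with them a cell of value $\gamma_i$. It follows that $\eta_i>0$ for $i=1,\dots,h$. In particular, every cell of $E_0$ lies on a walk in $S$.

Let $\mu_l\ge1$ be the number of cells of $E_0$ on walk $l$. Then

$$\sum_lw_l(\mu_l-1)=\gamma_1+\dots+\gamma_h-\Gamma=s.$$

Since $w_l\ge1$, we get $\sum_l(\mu_l-1)\le s$. Altogether,

$$h\le\sum_{l\in S}\mu_l\le|S|+s\le K-h+s .$$

Hence $DC_c(A)=2h-s=2k-s-2$. □

**Corollary 3.7.** *For every $k\ge4$, the maximum of $DC_c(A)$ over all $A$ with $DC_c^*(A)=k$ is $2k-3$ or $2k-2$.*

*Proof.* Use Theorem 2.3(b), and Theorem 3.6 with $s=1$ and $p=k-2$. □

# 4 Better Rounding for the Unconstrained Problem

In this section all C1 matrices are feasible. For a row $b$ we put $\tilde b_n=b_n-b_{n-1}$ for $n=1,\dots,N+1$, where $b_0=b_{N+1}=0$. By Baatar *et al.* (2005, Section 2),

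$$DT(b)=\sum_n\max\{0,\tilde b_n\}=\frac12\sum_n|\tilde b_n|, \tag{5}$$

and the decomposition time of a matrix is the maximum over its rows. For a fixed row of matrices $Y^1,\dots,Y^k$, let $I_n^+$ and $I_n^-$ be the sets of indices $i$ whose interval $[\ell,r)$ is non-empty and has $\ell=n$ or $r=n$, respectively. We write $I_n=I_n^+\cup I_n^-$.

We first show that Theorem 3.3 has no unconstrained counterpart.

**Proposition 4.1.** *If $A$ has entries in $\{0,1,2\}$, then $DC_u(pA)=DC_u(A)$ for all $p\ge1$.*

*Proof.* Take a fractional decomposition (1), and note that all $\alpha_i\le2$. In a row $b$, a *run* is a maximal interval of equal entries, and a *segment* is a maximal interval of positive entries. Let $o$ be the number of runs of ones. Let $c_0$ and $c_1$ be the numbers of runs of twos adjacent to no run of ones and to exactly one run of ones. We claim that

$$o+c_1+2c_0\le\sum_i\alpha_i,\qquad o\le2k-\sum_i\alpha_i,\qquad o+c_1+c_0\le k. \tag{6}$$

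The left side of the first inequality equals $DT(b)$, so it follows from (5).

For the second, consider one of the $2o$ positions with $|\tilde b_n|=1$. The difference between the sums of $2-\alpha_i$ over $I_n^+$ and over $I_n^-$ is an odd integer. Hence $\sum_{i\in I_n}(2-\alpha_i)\ge1$. Summing over these positions counts each $i$ at most twice, which gives the inequality.

For the third, we count intervals in each segment. An interval starts wherever $\tilde b_n>0$. This gives the required number unless the segment begins with a two and contains a one, in which case it gives one fewer. In that case either two intervals start at the first entry, or a single interval with coefficient $2$ does. The latter cannot cover the first one, so another interval starts at a position with $\tilde b_n\le0$. This proves (6).

The row is a sum of $o$ intervals with coefficient $1$ and $c_0+c_1$ intervals with coefficient $2$. To see this, take in each segment containing a one a unit interval from the first one to the last one. Add a unit interval on each run of twos in between, and cover the remaining runs of twos with coefficient $2$. An interval with coefficient $2$ counted by $c_0$ can be replaced by two unit intervals. One counted by $c_1$ can be replaced by a single unit interval if we extend the neighbouring one.

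Let $u$ be the maximum of $o$ over all rows, and let $v=k-u\ge0$. In each row keep up to $v$ intervals with coefficient $2$, preferring those counted by $c_0$. The number of unit intervals is then

$$\max\{o,\ o+c_1+c_0-v,\ o+c_1+2c_0-2v\}.$$

By (6) we have $\sum_i\alpha_i\le2k-u$, and all three terms are at most $u$. Combining the rows gives a decomposition with at most $u+v=k$ matrices. □

For general matrices we improve Step 2 of Algorithm 2.2 by using the coefficients $1$ and $2$. Biedl *et al.* (2011) bound the number of intervals of each coefficient in terms of the number of non-zero differences, for rows with entries at most $3$. We need a bound of this kind for arbitrary entries.

**Lemma 4.2.** *Let $b$ be a non-negative integer row with $DT(b)=\tau$ and with $t$ non-zero differences $\tilde b_n$. Then $b=x+2y$ for non-negative integer rows $x,y$ with*

$$DT(x)\le\lfloor(\tau+t)/3\rfloor,\qquad DT(y)\le\lceil\tau/3\rceil .$$

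*Proof.* Call a triple of integer rows $y^1,y^2,y^3$ with $0\le2y^j\le b$ *good* if

$$\sum_jDT(y^j)\le\tau,\qquad\sum_jDT(b-2y^j)\le\tau+t.$$

The rows $0$, $\lfloor b/2\rfloor$ and $\max\{0,\lfloor(b-1)/2\rfloor\}$, defined entrywise, form a good triple. Indeed, the last two are non-decreasing functions of $b_n$ with sum $\max\{0,b_n-1\}$, which gives the first inequality. Their remainders $b_n-2y_n$ form one of the pairs $(0,0)$, $(1,1)$, $(0,2)$. Any two of these pairs have $\ell_1$-distance $2$, so by (5) the two remainder rows have total time at most $t$. This gives the second inequality.

Choose a good triple minimizing $\sum_jDT(y^j)^2$, and suppose that $DT(y^2)\ge DT(y^1)+2$. Write $y^2-y^1=g^1+\dots+g^J$ as follows. For each integer $c\ge1$, take the indicator rows of the maximal intervals on which $y^2-y^1\ge c$, and the negated indicator rows of the maximal intervals on which $y^2-y^1\le-c$. Every non-zero entry or difference of a row $g^l$ has the sign of the corresponding entry or difference of $y^2-y^1$.

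For $0\le l\le J$ put $z=y^1+g^1+\dots+g^l$ and $z'=y^1+y^2-z$. The entries and differences of $z$ and $z'$ lie between those of $y^1$ and $y^2$ and have the same sums. By (5) and convexity of the absolute value, $(z,z',y^3)$ is good, and

$$DT(z)+DT(z')\le DT(y^1)+DT(y^2).$$

As $l$ runs from $0$ to $J$, the integer $DT(z)-DT(z')$ changes sign, in steps of at most two. So it has absolute value at most one for some $l$. For this $l$ the sum of squares is smaller, a contradiction.

Hence the three values $DT(y^j)$ differ by at most one, and each is at most $\lceil\tau/3\rceil$. We take for $y$ a row $y^j$ with least $DT(b-2y^j)$. □

**Theorem 4.3.** *Every non-negative integer matrix satisfies $DC_u(A)\le\lceil\frac53DC_u^*(A)\rceil$.*

*Proof.* Start from an optimal fractional decomposition (1). Let $B$ and $f_i$ be as in Algorithm 2.2, and put $F=\sum_if_i$. Let $b$ be a row of $B$, with $\tau$ and $t$ as in Lemma 4.2. Then $\tau\le F$. We claim that

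$$\sum_{i\in I_n}(2-f_i)\ge|\tilde b_n|+2\qquad\text{whenever }\tilde b_n\ne0. \tag{7}$$

By symmetry assume $\tilde b_n>0$. Since all $f_i<1$, we have $|I_n^+|\ge\tilde b_n+1$. If $I_n^-\ne\emptyset$, the sum has at least $\tilde b_n+2$ terms, each greater than one. If $I_n^-=\emptyset$, it equals $2|I_n^+|-\tilde b_n\ge\tilde b_n+2$.

Summing (7) yields $\tau+t\le2k-F$. Lemma 4.2, applied to every row, now gives $B=X+2Y$ with $DT(X)\le\lfloor(2k-F)/3\rfloor$ and $DT(Y)\le\lceil F/3\rceil$. Thus $DC_u(B)\le\lceil2k/3\rceil$, and the terms $\lfloor\alpha_i\rfloor Y^i$ add at most $k$ matrices. □

# 5 The Factor $3/2$ is Sharp for Large Multiples

The sequence $DC(qA)$ takes the value $DC^*(A)$ infinitely often. By Theorem 2.3(c) it eventually stays at or below $\frac32DC^*(A)$. We show that it can keep jumping over almost this entire range.

**Theorem 5.1.** *Let $h\ge p\ge2$. There is a matrix $A$ such that, for both the constrained and the unconstrained problem, $DC^*(A)=2h$ and*

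$$DC(qA)=2h\quad\text{if }p\mid q,\qquad DC(qA)\ge3h-p-1\quad\text{if }p\nmid q .$$

*Proof.* Let $U=\{1,\dots,h\}$ and $V=\{h+1,\dots,2h\}$. Choose positive numbers $\alpha_1,\dots,\alpha_{2h}$ with $\alpha_{i+1}\ge((3h+1)!+1)\alpha_i$ and

$$\alpha_i\in\mathbb Z+\tfrac1p\quad(i\in U),\qquad\alpha_i\in\mathbb Z-\tfrac1p\quad(i\in V).$$

A *pair* is a set with one element from $U$ and one from $V$. A *block* is a pair, a $p$-subset of $U$, or a $p$-subset of $V$. We write $\alpha(P)=\sum_{i\in P}\alpha_i$, and likewise for other vectors. The matrix $A$ has $2h-1$ columns and the following integer rows.

- For each partition of $U\cup V$ into pairs $P_1,\dots,P_h$, the row $(\alpha(P_1),0,\alpha(P_2),0,\dots,0,\alpha(P_h))$.
- For each block $P$ that is not a pair, the row $(\alpha(P),0,\dots,0)$.
- After each of these, a row with all entries equal to $\alpha(U\cup V)$.

Let $Y^i$ indicate the entries in whose defining sum $\alpha_i$ occurs. This is a C1 matrix in which every second row is full, so it is a shape matrix. Since $A=\sum_i\alpha_iY^i$, we have $DC_c(qA)\le2h$ if $p\mid q$. It suffices to prove the lower bounds for $DC_u$.

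Fix an unconstrained decomposition of $qA$ with coefficients $w_1,\dots,w_K$, where we may assume $K\le3h$. Below, $e$ ranges over the non-zero entries in rows of the first two kinds. Let $P_e$ be the block of $e$, and let $X_e\subseteq\{1,\dots,K\}$ index the matrices covering $e$. For $I\subseteq U\cup V$ define

$$\mathcal L_I=\{v\in\mathbb R^K:\ \text{some }\eta\in\mathbb R^I\text{ has }v(X_e)=\eta(P_e)\text{ whenever }P_e\subseteq I\},$$

and let $r(I)=K-\dim\mathcal L_I$. Put $a=|I\cap U|$ and $b=|I\cap V|$.

If $a,b\ge p$, then $\eta$ is determined by $v$. Indeed, a vector with sum zero on all pairs is some $c$ on $I\cap U$ and $-c$ on $I\cap V$, and a $p$-subset then gives $c=0$. In particular, Lemma 3.5 applies to $I=U\cup V$ with $\theta=q\alpha$, and

$$K\ge2h+r(U\cup V).$$

Thus $K\ge2h$ for every $q$. The theorem follows from the case $I=U\cup V$ of the next claim.

**Claim:** If $p\nmid q$, then $r(I)\ge\varphi(I)-p-1$, where $\varphi(I)=\min\{(a+b)/2,\ a+1,\ b+1\}$.

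We use induction on $|I|$. The claim is trivial if $\min\{a,b\}\le p$. So assume, by symmetry, that $a\ge b>p$, and fix $i_0\in I\cap U$.

Let $Z$ be the union of the $X_e$ with $P_e\subseteq I$. Let $\mathcal C$ be the cone of non-negative vectors in $\mathcal L_I$ with support in $Z$. For a vector $v$ spanning an extreme ray of $\mathcal C$, let $S$ be its support and $T$ the support of its vector $\eta$. We proceed in four steps.

1. *There is such a $v$ with $i_0\in T$ for which $|S|=|T|=1$ does not hold.*

   The vector that agrees with $w$ on $Z$ and is zero elsewhere lies in $\mathcal C$ and has $\eta_{i_0}=q\alpha_{i_0}$. Write it as a sum of vectors on distinct extreme rays. Consider a summand $v$ with $S=\{l\}$ and $T=\{i_0\}$. The $l$-th unit vector lies in $\mathcal C$, so no other extreme ray has $l$ in its support. Hence $v_l=w_l$. An entry whose block is a pair in $I$ containing $i_0$ shows that $\eta_{i_0}(v)=v(X_e)$ is an integer. Since $q\alpha_{i_0}$ is not an integer, some summand with $i_0\in T$ is not of this form. We fix it as $v$.

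2. *We have $r(I)\ge r(I\setminus T)+|S|-1$.*

   If $P_e\subseteq I\setminus T$, then $v(X_e)=0$, and so $X_e\cap S=\emptyset$. Hence $\mathcal L_{I\setminus T}$ contains the coordinate subspace $\mathbb R^S$ as well as $\mathcal L_I$. These two subspaces intersect in a line because $v$ is extreme. So $\dim\mathcal L_{I\setminus T}\ge\dim\mathcal L_I+|S|-1$.

3. *We may assume that $|S|\ge|T|$.*

   Disjoint pairs occur in a common row of $A$. There they are separated by zeros, so their sets $X_e$ are disjoint. Hence $|S|$ is at least the size of any family of disjoint pairs $P\subseteq I$ with $\eta(P)>0$.

   All blocks in $I$ have non-negative sum under $\eta$. So if $\eta$ has a negative coordinate on one side of $I$, then it is positive on the other side and has at most $p-1$ negative coordinates. In this case $|S|\ge b-p+1$. If $\eta\ge0$, then any $\min\{|T|,b\}$ elements of $T$ can be put into equally many disjoint pairs in $I$, so $|S|\ge\min\{|T|,b\}$.

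   Thus $|S|\ge|T|$ or $|S|\ge b-p+1$. In the second case Step 2 gives $r(I)\ge b-p\ge\varphi(I)-p-1$, and we are done.

4. *With $\delta=|S|-1$ we have $\varphi(I\setminus T)\ge\varphi(I)-\delta$.*

   By Steps 1 and 3, $\delta\ge\max\{1,|T|-1\}\ge|T|/2$. So the term $(a+b)/2$ decreases by at most $\delta$. The same holds for $b+1$, since $i_0\in T\cap U$. The remaining term becomes at least $a+1-|T|\ge a-\delta$, and $a\ge(a+b)/2\ge\varphi(I)$.

Steps 2 and 4, together with the induction hypothesis for $I\setminus T$, prove the claim. □

**Corollary 5.2.** *For both the constrained and the unconstrained problem,*

$$\sup_{A\ne0}\ \limsup_{q\to\infty}\frac{DC(qA)}{DC^*(A)}=\sup_{A\ne0}\frac{DC(A)}{DC(2A)}=\frac32 .$$

*Proof.* The upper bounds are parts (c) and (a) of Theorem 2.3. For the lower bounds take $p=2$ and let $h\to\infty$ in Theorem 5.1. □

Two questions remain open. We do not know whether the value $2k-2$ in Corollary 3.7 occurs. Also, for $p\ge3$ and large cardinalities, Theorems 4.3 and 5.1 place the worst ratio $DC_u(A)/DC_u(pA)$ between $3/2$ and $5/3$, but they do not determine it.
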